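\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}
\title{Right-censored models on heterogeneous massive data:\\ efficient aggregation if and only if $K=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation and variable selection in an accelerated failure time model whose $n$ observations are divided into $K$ groups. Every group may have its own unknown error, covariate and censoring distributions. Censoring may depend on the covariates, and follow-up may be short. We construct aggregated rank estimators which load each group once. The first has the oracle properties as soon as every group contains two observations. The second has them whenever $K=o(n)$, however slowly the groups grow, and its covariance is the inverse of the total semiparametric information of the groups. For identically distributed groups this is the efficiency bound of the full database with known support. Conversely, if $K/n$ does not tend to zero, no estimator attains this covariance throughout the model, even with access to all the data.
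\end{abstract}
\noindent\textbf{Keywords}: massive data, right-censoring, oracle properties, semiparametric efficiency, incidental parameters.

\section{Introduction}
A survival database which does not fit in memory has to be processed in groups, and one would like the division to cost nothing statistically. For the accelerated failure time (AFT) model, \cite{C25} computes a Kaplan--Meier weighted adaptive LASSO estimator in each of $K$ groups, selects variables by a vote, and averages. The main theorems of that paper state that, if $K=o(n)$, the aggregate selects the true support and has the same normal limit as the full-data estimator. The observations are identically distributed, censoring is independent of the covariates, the inverse weights need a long follow-up, and the limiting variance depends on the chosen loss. Moreover, averaging does not in fact reach the whole range $K=o(n)$: the bias of the local estimators can dominate once $K\gg n^{1/2}$. This phenomenon is known for quantile regression \citep{VCC19}, and Proposition \ref{prop} gives an explicit example.

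We prove the oracle properties on the whole range, for a different aggregate, with the optimal variance, and for groups which share only the regression coefficients. We also show that $K=o(n)$ is exactly the condition under which this is possible. The difficulty is that there are $K$ unknown error densities, each seen through a sample which may be as small as $\log\log n$. They are estimated very poorly, while the bias of the aggregate must remain $o(n^{-1/2})$.

For identically distributed massive data, \cite{SYZZ23} obtain the oracle properties for a divide-and-conquer weighted least squares estimator. \cite{SX23} and \cite{HMZZ26} treat distributed and streaming censored quantile regression. The closest work to ours is \cite{XYZ20}, who run a stochastic gradient algorithm on the Gehan scores of small batches. As the batches grow, their variance approaches that of the full-data Gehan estimator, which in general exceeds the information bound of \cite{RW88}. That bound is attained, for one identically distributed sample and under additional regularity conditions, by \cite{LY92}, \cite{ZL07}, \cite{DN11} and \cite{LC13}. When each group has its own nuisance parameter, the general methods of \cite{HN04}, \cite{ZCL16} and \cite{DNC22} require the group size to grow at least like a power of $K$. We know of no earlier efficiency result for censored regression with unknown group-specific error laws and arbitrarily slowly growing groups.

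Several ingredients are borrowed. Weighted rank scores go back to \cite{T90}, and the monotonicity of the Gehan score to \cite{FR94}. Pairwise comparisons are used to remove group effects under censoring by \cite{H92} and \cite{KT07}. Our pilot estimator is a variant of that of \cite{XYZ20}. Learning the score on a negligible part of the sample is due to \cite{B82}, and learning it through a quadratic criterion follows \cite{Cox85} and \cite{N88}. Randomizing incidental parameters to obtain a lower bound is classical \citep{L80}.

Section \ref{s:model} gives the model, the assumptions and the aggregation scheme. Section \ref{s:est} defines two estimators and states the results. Section \ref{s:tun} discusses the tuning parameters. All proofs are in Section \ref{s:proofs}.

\section{Model and assumptions}\label{s:model}
We first fix the notation and the model, and then describe the aggregation. Vectors are columns, $|\cdot|$ is the Euclidean or operator norm, and $v^{\otimes2}=vv^\top$. A set of indices in subscript denotes a subvector or a principal submatrix. The positive constants $c,C$ may change from line to line and depend neither on $n$ nor on the group.

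The failure times satisfy
\[
\log T_i=X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\qquad \beta^0\in\R^p .
\]
With censoring times $\cC_i\in(0,\infty]$, we observe $Z_i=(Y_i,\delta_i,X_i)$, where $Y_i=T_i\wedge\cC_i$ and $\delta_i=\1_{T_i\le\cC_i}$. The errors are not centred, so they absorb the intercept. Put
\[
e_i(\beta)=\log Y_i-X_i^\top\beta,\qquad R_i=\log\cC_i-X_i^\top\beta^0,\qquad e_i=e_i(\beta^0)=\varepsilon_i\wedge R_i .
\]
The indices are partitioned into non-random groups $\cU_1,\dots,\cU_K$ of arbitrary sizes $N_k\ge2$. The groups, their distributions and $\beta^0$ may depend on $n$. The dimension $p$, the support $\cA=\{j:\beta_j^0\ne0\}\ne\emptyset$ and the constant $L$ below do not.

\begin{description}
\item[(B1)] The triples $(\varepsilon_i,X_i,\cC_i)$ are independent, with a common law $\PP_k$ for $i\in\cU_k$. Under $\PP_k$, $\varepsilon$ is independent of $(X,\cC)$ and $\E_k|X|^4\le L$. Also $|\beta^0|\le L$.
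\item[(B2)] The eigenvalues of $\PP_k[\delta=1]^2\,\Var_k[X\mid\delta=1]$ are at least $1/L$.
\end{description}
Let $f_k$, $F_k$ and $S_k=1-F_k$ be the density, distribution function and survival function of $\varepsilon$ in group $k$. Let
\[
\tau_k(t,s)=\sup_{0<|v|\le s}\Big|\frac{F_k(t+v)-F_k(t)}v-f_k(t)\Big|,\qquad \tau_k(\infty,s)=0 .
\]
The oracle properties will use (B3), and efficiency will use (B4).
\begin{description}
\item[(B3)] We have $f_k\le L$, and suitable translates of the $F_k$ form a tight family. For a fixed nondecreasing function $\theta$ with $\theta(0+)=0$, and all $s>0$,
\[
\sup_{|v|\le s}\int|f_k(t+v)-f_k(t)|\,dt+\E_k\tau_k(R,s)\le\theta(s).
\]
\item[(B4)] Suitable translates of the functions $\sqrt{f_k}$ lie in a fixed compact subset of the Sobolev space $H^1(\R)$.
\end{description}
Under (B4), the Fisher informations $I(f_k)=\int f_k'^2/f_k$ are bounded, and compactness gives tightness. The Cauchy--Schwarz inequality gives $\|f\|_\infty\le\int|f'|\le I(f)^{1/2}$ and $|f(t+v)-f(t)|^2\le I(f)\|f\|_\infty|v|$. Hence (B4) implies (B3) with $\theta(s)=C\sqrt s$, for arbitrary censoring laws.

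Call the data \emph{homogeneous} if all $\PP_k$ equal one fixed law and $\beta^0$ is fixed, as in \cite{C25}. Then (B4) says only that $I(f)<\infty$. By dominated convergence, (B3) holds if $f$ is bounded and either $f$ is continuous or $\cC$ has a conditional density given $X$. Assumption (B2) says only that the covariates of the uncensored subjects do not lie in an affine hyperplane.

Throughout, we work in the usual AFT model and estimate its slopes. We do not cover errors whose law depends on $X$ within a group, which the conditional notation in assumption (A8) of \cite{C25} can be read as allowing. Nor do we use a known centring of the errors.

\medskip
For a weight function $g:\R\to\R$, define the symmetric kernel
\[
h_g(Z_i,Z_j;\beta)=(X_i-X_j)\big\{\delta_i\,g(e_i(\beta))\1_{e_i(\beta)<e_j(\beta)}-\delta_j\,g(e_j(\beta))\1_{e_j(\beta)<e_i(\beta)}\big\}.
\]
For a set $\cS$ of $s\ge2$ observations from one group, let
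\[
U(\cS,g,\beta)=\frac1{s-1}\sum_{i<j;\ i,j\in\cS}h_g(Z_i,Z_j;\beta).
\]
This sum can be computed by sorting the residuals. The construction uses integers $m=m_n\ge3$, $r=r_n\ge0$ and a threshold $\lambda_n$ such that
\begin{equation}\label{tun}
m\to\infty,\quad m\le\log n,\quad rK=o(n),\quad \lambda_n\to\infty,\quad\lambda_n=o\Big(n\min_{j\in\cA}|\beta_j^0|^2\Big).
\end{equation}

\noindent\emph{Step 1 (pilot).} Take $n_0=\lfloor n/m\rfloor$ disjoint pairs $(Z_j',Z_j'')$, each within a group, chosen without looking at the data. Start from $b_1=0$ and set
\[
b_{j+1}=\Pi\big(b_j-m^2j^{-1}h_1(Z_j',Z_j'';b_j)\big),\qquad \widetilde\beta=b_{n_0+1}.
\]
Here $h_1$ is the kernel with $g\equiv1$, and $\Pi$ is the projection onto $\{|b|\le m\}$.

\smallskip\noindent\emph{Step 2 (groups).} In group $k$, the first $r$ remaining observations form a training set $\cT_k$. The other $n_k$ form a set $\cV_k$. If fewer than $r+2$ remain, the group is ignored and $n_k=0$. The group chooses a weight $g_k$ using only $\cT_k$ and $\widetilde\beta$. It returns the values of $U(\cV_k,g_k,\cdot)$ at $\widetilde\beta$ and at $\widetilde\beta+n^{-1/3}\iota_j$, where $\iota_1,\dots,\iota_p$ is the canonical basis. These are $p(p+1)$ numbers.

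\smallskip\noindent\emph{Step 3 (aggregation).} For $\Phi:\R^p\to\R^p$, let $\nabla_s\Phi$ be the matrix with columns $s^{1/3}\{\Phi(\widetilde\beta+s^{-1/3}\iota_j)-\Phi(\widetilde\beta)\}$. Put
\[
U_n(\beta)=\frac1n\sum_kU(\cV_k,g_k,\beta),\qquad\widehat D=\nabla_nU_n,\qquad U_n^{\rm lin}(\beta)=U_n(\widetilde\beta)+\widehat D(\beta-\widetilde\beta).
\]
Let $\bar\beta$ solve $U_n^{\rm lin}(\beta)=0$, and let $\check\cA_n=\{j:n\bar\beta_j^2>\lambda_n\}$. This is the support of the minimizer of the adaptive LASSO criterion $\frac n2|\beta-\bar\beta|^2+\lambda_n\sum_j|\beta_j|/|\bar\beta_j|$ \citep{Z06}. The \emph{aggregated estimator} $\check\beta_n$ vanishes outside $\check\cA_n$ and solves $U_n^{\rm lin}(\beta)_{\check\cA_n}=0$. If either linear system is singular, set $\check\beta_n=0$ and $\check\cA_n=\emptyset$.

\smallskip
No quantity has to be computed on the full database. Also
\begin{equation}\label{loss}
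n-\sum_kn_k\le3n_0+2rK=o(n).
\end{equation}

\section{Estimators}\label{s:est}
We consider two choices of the weights $g_k$, and then the limits on the number of groups. Define
\[
G_k(t)=\PP_k[R\ge t],\quad y_k=S_kG_k,\quad \mu_k(t)=\E_k[X\mid R\ge t],\quad V_k(t)=\E_k\big[(X-\mu_k(t))^{\otimes2}\1_{R\ge t}\big],
\]
with $\mu_k=0$ where $G_k=0$. For two independent observations of group $k$, put $\rho=R_1\wedge R_2$ and
\begin{equation}\label{AO}
\begin{split}
A_k(g)&=\frac12\E_k\Big[(X_1-X_2)^{\otimes2}\Big\{(gS_kf_k)(\rho)+\int_{-\infty}^\rho(2gf_k-g'S_k)f_k\,dt\Big\}\Big],\\
\Omega_k(g)&=\int g^2y_k^2\,V_k\,dF_k .
\end{split}
\end{equation}
Boundary terms at $\rho=\infty$ are zero.

\subsection{Gehan method}
Take $r=0$ and $g_k\equiv1$. Let
\[
D_n=\frac1n\sum_kn_kA_k(1),\qquad B_n=n\Var[U_n(\beta^0)],\qquad\Sigma_n=D_{n,\cA}^{-1}B_{n,\cA}D_{n,\cA}^{-1}.
\]
The first theorem places no restriction on $K$ beyond $N_k\ge2$. This restriction is unavoidable, since a single observation with a free intercept says nothing about $\beta^0$.

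\begin{theorem}\label{th1}
Assume (B1)--(B3), (\ref{tun}) and $m^6\theta(n^{-1/7})\to0$. Then:\\
(i) $\PP[\check\cA_n=\cA]\to1$ and $|\check\beta_n-\beta^0|=O_\PP(n^{-1/2})$.\\
(ii) The eigenvalues of $\Sigma_n$ are bounded away from $0$ and $\infty$, and
\[
n^{1/2}\Sigma_n^{-1/2}(\check\beta_n-\beta^0)_\cA\law\mathcal N(0,\mathrm{Id}).
\]
\end{theorem}

\subsection{Adaptive rank method}
Assume (B4). Let $\varphi_k=f_k'/f_k+f_k/S_k$ be the derivative of the log hazard, with $\varphi_k=0$ where $f_k=0$. For an observation of group $k$, let $M(t)=\delta\1_{e\le t}-\int_{-\infty}^{t\wedge e}dF_k/S_k$ be its counting process martingale. Put
\[
\ell_k(Z)=\int\varphi_k(t)\{X-\mu_k(t)\}\,dM(t),\qquad J_k=\int\varphi_k^2V_k\,dF_k,\qquad \bar J_n=\frac1n\sum_kN_kJ_k .
\]
Then $-\ell_k$ and $J_k$ are the efficient score and the efficient information of censored linear regression; see \cite{RW88} and \citet[Section 4.6]{BKRW93}. Thus $n\bar J_n$ is the total information of the groups.

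The ideal weight in group $k$ is $\varphi_k/y_k$. We look for it in the class
\[
\cG_m=\Big\{t\mapsto\sum_{l=0}^{m^2}\big(a_l\cos(lt/m)+a_l'\sin(lt/m)\big):\ \sum_l(a_l^2+a_l'^2)^{1/2}\le m\Big\}.
\]
This class is translation invariant, so the intercepts of the groups need not be estimated. Let $g_k$ be a measurable minimizer over $\cG_m$ of the convex quadratic criterion
\begin{equation}\label{crit}
\widehat Q_k(g)=\frac1r\sum_{i\in\cT_k}\Big|\frac1{r-1}\sum_{j\in\cT_k\setminus\{i\}}h_g(Z_i,Z_j;\widetilde\beta)\Big|^2-\frac2r\tr\nabla_rU(\cT_k,g,\cdot).
\end{equation}
The following theorem is our main result.

\begin{theorem}\label{th2}
Assume (B1), (B2), (B4) and $K=o(n)$. Choose tuning parameters satisfying (\ref{tun}) and $m\le\log r$. Then:\\
(i) $\PP[\check\cA_n=\cA]\to1$ and $|\check\beta_n-\beta^0|=O_\PP(n^{-1/2})$.\\
(ii) The eigenvalues of $\bar J_n$ are bounded away from $0$ and $\infty$,
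\[
n^{1/2}(\check\beta_n-\beta^0)_\cA=-\bar J_{n,\cA}^{-1}\,n^{-1/2}\sum_k\sum_{i\in\cU_k}\ell_k(Z_i)_\cA+o_\PP(1),
\]
and $(n\bar J_{n,\cA})^{1/2}(\check\beta_n-\beta^0)_\cA\law\mathcal N(0,\mathrm{Id})$.\\
(iii) $\widehat D-\bar J_n\to0$ in probability.
\end{theorem}

Part (iii) provides confidence regions without further computation. For homogeneous data, the limiting covariance $J_\cA^{-1}$ is the semiparametric bound. By the convolution theorem, no regular estimator has a smaller one, even if it uses the full database and knows both $\cA$ and the homogeneity. In this case (B2) cannot be dropped: if $v^\top X$ is constant on $\{\delta=1\}$, then $v^\top Vv=0$ $F$-almost everywhere, so $v^\top Jv=0$.

As an example, take Gumbel errors, a free intercept and no censoring. The median and least squares estimators of the slopes then have $(\log2)^{-2}\approx2.08$ and $\pi^2/6\approx1.64$ times the covariance in Theorem \ref{th2}. The theorem also covers the simulation design of \cite{C25}, with Gaussian covariates, Gumbel errors and uniform censoring. In that design the largest failure times are never observed, which inverse weighting cannot compensate. The $\ell_1$ errors reported there for the full-data expectile, median and quantile estimators are still between $0.33$ and $0.48$ at $n=10^5$.

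\subsection{Limits on the number of groups}
The condition $K=o(n)$ in Theorem \ref{th2} cannot be weakened by any method.

\begin{theorem}\label{th3}
Let $p=1$, and fix any group sizes $N_k\ge2$ with $\limsup K/n>0$. There is no sequence of estimators $\widehat\beta_n$, even computed from all the data, such that
\[
(n\bar J_n)^{1/2}(\widehat\beta_n-\beta^0)\law\mathcal N(0,1)
\]
for every sequence of models satisfying (B1), (B2), (B4) and $\beta^0\to1$.
\end{theorem}

Voting and averaging can fail much earlier, which is why we changed the aggregate. The proof of Theorem 1(ii) of \cite{C25} replaces a sum of local estimators centred at their means by the same sum centred at $\beta^0$. The next example shows that the difference matters.

\begin{proposition}\label{prop}
In the setting of \cite{C25}, let $p=1$, $X\equiv1$, $\beta^0=1$ and $\varepsilon=\zeta-\zeta^2/2$, with $\zeta$ uniform on $[-1/2,1/2]$. Let $\cC$ be independent of $\zeta$ and uniform on $[4,5]$. If the groups have a common odd size and $K/n^{1/2}\to\infty$, then the aggregated adaptive LASSO median estimator $\beta_n^{\rm av}$ satisfies $n^{1/2}(\beta_n^{\rm av}-1)\to-\infty$ in probability, for all penalties and voting thresholds.
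\end{proposition}

Here $\varepsilon$ has median zero and a bounded density which is smooth and positive near zero. The inequality in assumption (A4) of that paper holds with $B=\exp(1)$.

\section{Choice of the tuning parameters}\label{s:tun}
For Theorem \ref{th2} one may take, for large $n$,
\[
r=\lfloor(n/K)^{1/2}\rfloor,\qquad m=\lfloor\log r\rfloor .
\]
These values involve no unknown quantity. For Theorem \ref{th1}, $m=\lfloor\log n\rfloor$ is admissible when $\theta$ is bounded by a power of $s$, and in particular under (B4). For a general $\theta$, $m$ must grow slowly enough. If $\beta^0$ is fixed, any $\lambda_n\to\infty$ with $\lambda_n=o(n)$ is allowed. The BIC-type value $\lambda_n=\log n$ also permits non-zero coefficients which tend to zero more slowly than $(\log n/n)^{1/2}$. These are asymptotic prescriptions; we have not studied finite-sample tuning.

\section{Proofs}\label{s:proofs}
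We omit the index $k$ in calculations concerning one group. All bounds are uniform in $k$, and $n$ is taken large enough. Assumptions (B1)--(B3) and (\ref{tun}) are in force in the lemmas. Write
\[
\|g\|_*=\max(\|g\|_\infty,\|g'\|_\infty,\|g''\|_\infty),\qquad \omega(s)=\{\sqrt s+\theta(\sqrt s)\}^{1/2}.
\]
Thus $\omega(s)\ge s^{1/4}$. Under (B4), $\omega(s)\le Cs^{1/8}$ for $s\le1$.

The first lemma shows that the group scores are exactly centred for every weight. This is why a poorly estimated weight creates no bias.

\begin{lemma}\label{l1}
Let $\|g\|_*\le W$ and $|u|\le1$. For two observations of one group, $\E h_g(Z_1,Z_2;\beta^0)=0$, and
\begin{gather}
|\E h_g(Z_1,Z_2;\beta^0+u)-2A(g)u|\le CW|u|\,\omega(|u|),\label{mean}\\
\E|h_g(Z_1,Z_2;\beta^0+u)-h_g(Z_1,Z_2;\beta^0)|^2\le CW^2|u|.\label{incr}
\end{gather}
Consequently, if $\cS$ has $s\ge2$ elements, the vector
\[
U(\cS,g,\beta^0+u)-U(\cS,g,\beta^0)-sA(g)u
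\]
has a mean of norm at most $CsW|u|\omega(|u|)$ and a covariance of trace at most $CsW^2|u|$.
\end{lemma}

\begin{proof}
By linearity, take $W=1$. Put
\[
d=(X_1-X_2)^\top u,\quad x=|X_1|+|X_2|,\quad z=x|u|,\quad\rho_d=R_1\wedge(R_2+d),\quad \bar g=g(\cdot-X_1^\top u).
\]
Integrate over $\varepsilon_1,\varepsilon_2$ given $(X_i,R_i)_{i=1,2}$. The conditional mean of the kernel at $\beta^0+u$ is $(X_1-X_2)H$, where
\[
H=\int_{-\infty}^{\rho_d}\bar g(t)\{f(t)S(t-d)-f(t-d)S(t)\}\,dt .
\]
This vanishes when $u=0$. With $\Psi(t)=F(t)-F(t-d)$, the expression in braces is $S\Psi'+f\Psi$. Integration by parts gives
\[
H=(\bar gS\Psi)(\rho_d)+\int_{-\infty}^{\rho_d}(2\bar gf-\bar g'S)\Psi\,dt .
\]
Let $H_0$ be the expression in braces in (\ref{AO}). Since $|\Psi|\le L|d|$ and $\int|\Psi|=|d|$, we always have $|H-dH_0|\le C|d|$.

Both $\rho_d$ and $\rho_d-d$ are within $|d|$ of $\rho$. Therefore
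\[
|\Psi(\rho_d)-d f(\rho)|\le2|d|\,\tau(\rho,z),\qquad\int|\Psi(t)-d f(t)|\,dt\le|d|\min(2,\theta(z)).
\]
After these two replacements, changing $\bar g$ to $g$ and $\rho_d$ to $\rho$ costs at most $C|d|z$, because $g,g',S$ are Lipschitz and $f\le L$. Hence
\[
|H-dH_0|\le C|d|\{z+\min(2,\theta(z))+\tau(R_1,z)+\tau(R_2,z)\}.
\]
Use this bound on $\{x\le|u|^{-1/2}\}$, where $z\le|u|^{1/2}$. As $\tau\le L$, the Cauchy--Schwarz inequality gives $\E[x^2\tau(R_i,|u|^{1/2})]\le C\theta(|u|^{1/2})^{1/2}$. On the complement, use the bound $C|d|$ and $\E[x^2\1_{x>|u|^{-1/2}}]\le C|u|$. This proves (\ref{mean}).

For (\ref{incr}), the weights change by at most $\min(2,z)$, whose square is at most $2z$. The factor $\delta_1\1_{e_1(\beta)<e_2(\beta)}$ changes only if $\varepsilon_1$ lies between $e_2$ and $e_2+d$. Given $(X_1,X_2,e_2)$, this has probability at most $Lz$. The other factor is symmetric. Thus the left side of (\ref{incr}) is at most $C|u|\E x^3$.

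Finally, $U(\cS,g,\beta)$ is $s/2$ times a $U$-statistic of order two. The variance of such a statistic is at most $2/s$ times the second moment of its kernel.
\end{proof}

Integrating over $Z_2$ alone gives, almost surely,
\[
\xi_g(Z_1):=\E[h_g(Z_1,Z_2;\beta^0)\mid Z_1]=\int g(t)y(t)\{X_1-\mu(t)\}\,dM_1(t).
\]
We use the standard martingale isometry
\begin{equation}\label{iso}
\E\Big[\int a(t,X)\,dM\int b(t,X)\,dM\Big]=\int\E[a(t,X)b(t,X)\1_{R\ge t}]\,dF(t),
\end{equation}
valid for square integrable integrands. It gives $\Var[\xi_g]=\Omega(g)$. Jensen's inequality gives $\E|\xi_g|^4\le C\|g\|_\infty^4$. The Hoeffding decomposition reads
\begin{equation}\label{hoef}
U(\cS,g,\beta^0)=\sum_{i\in\cS}\xi_g(Z_i)+\Gamma,\qquad\E|\Gamma|^2\le\frac{s}{2(s-1)}\E|h_g|^2\le C\|g\|_\infty^2,
\end{equation}
where $\Gamma$ is centred and uncorrelated with the sum.

\begin{lemma}\label{l2}
The eigenvalues of $A_k(1)$ and $\Omega_k(1)$ lie in $[c,C]$. The event $\mathcal E_n=\{|\widetilde\beta-\beta^0|\le m^3n^{-1/2}\}$ has probability tending to one.
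\end{lemma}

\begin{proof}
The upper bounds are immediate. Let $|v|=1$ and $d=v^\top(X_1-X_2)$. By (B2),
\begin{equation}\label{nd}
\E[d^2F(\rho)]\ge\E[d^2F(R_1)F(R_2)]=\E[d^2\delta_1\delta_2]\ge2/L .
\end{equation}
Hence $\E[d^2\1_{F(\rho)\ge\eta}]\ge1/L$ for a small fixed $\eta>0$. By tightness, an interval of some fixed length $l$ has $F$-mass at least $1-\eta/2$. When $F(\rho)\ge\eta$, the Cauchy--Schwarz inequality then gives $\int_{-\infty}^\rho f^2\ge\eta^2/(4l)$. Thus $v^\top A(1)v\ge c$.

Next, we have the identity
\begin{equation}\label{pair}
\E[(X_1-X_2)^{\otimes2}\1_{\rho\ge t}]=2G(t)V(t).
\end{equation}
So (\ref{nd}) implies $\int G\,v^\top Vv\,dF\ge1/L$. The set $\{S<\eta\}\cup\{G<\eta\}$ contributes at most $2\eta\sqrt L$ to this integral, and elsewhere $G\le\eta^{-3}y^2$. Taking $\eta$ small gives $v^\top\Omega(1)v\ge c$.

The function
\[
t\mapsto v^\top h_1(Z_1,Z_2;\beta^0+tv)=d\{\delta_1\1_{e_1-e_2<td}-\delta_2\1_{e_1-e_2>td}\}
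\]
is nondecreasing. By (\ref{mean}), its mean is at least $ct$ on a fixed interval $[0,t_0]$. Therefore, in every group and for all $u$,
\[
u^\top\E h_1(Z_1,Z_2;\beta^0+u)\ge c\min(|u|^2,|u|).
\]
Let $q_j=\E|b_j-\beta^0|^2$. For large $n$ we have $|\beta^0|\le m$, so $|b_j-\beta^0|\le2m$ and the projection does not increase the distance to $\beta^0$. Once $cm\ge2$, this gives
\[
q_{j+1}\le(1-cm/j)q_j+Cm^4/j^2\le(1-2/j)q_j+Cm^4/j^2 .
\]
Induction yields $q_{j+1}\le Cm^4/j$. Hence $\E|\widetilde\beta-\beta^0|^2\le Cm^5/n$, and $\PP[\mathcal E_n^c]\le C/m$.
\end{proof}

Let $\mathcal F$ be generated by the pilot and training observations. It determines $\widetilde\beta$ and the $g_k$, and it is independent of the observations in the sets $\cV_k$.

\begin{lemma}\label{l3}
Put $D_n=n^{-1}\sum_kn_kA_k(g_k)$ and $\omega_n=\omega(2n^{-1/3})$. Suppose that $\|g_k\|_*\le W_n$, where $W_nm^3\omega_n\to0$. Suppose also that $U_n(\beta^0)=O_\PP(n^{-1/2})$ and that the eigenvalues of $D_n$ exceed $c$ with probability tending to one. Then $\widehat D-D_n=o_\PP(1)$, $\PP[\check\cA_n=\cA]\to1$, and
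\[
(\check\beta_n-\beta^0)_\cA=-D_{n,\cA}^{-1}U_n(\beta^0)_\cA+o_\PP(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Work on $\mathcal E_n$, and put $\widetilde u=\widetilde\beta-\beta^0$ and $\mathcal R(u)=U_n(\beta^0+u)-U_n(\beta^0)-D_nu$. The points $\widetilde u$ and $\widetilde u+n^{-1/3}\iota_j$ are $\mathcal F$-measurable and have norm at most $2n^{-1/3}$. At each of them, Lemma \ref{l1} and the independence of the groups give
\[
\E[|\mathcal R(u)|^2\mid\mathcal F]^{1/2}\le CW_n\{|u|\omega_n+(|u|/n)^{1/2}\}.
\]
Since $\omega_n\ge n^{-1/12}$, we get $\mathcal R(\widetilde u)=O_\PP(W_nm^3\omega_nn^{-1/2})$ and $\widehat D-D_n=O_\PP(W_n\omega_n)$. Consequently
\[
U_n^{\rm lin}(\beta^0)=U_n(\beta^0)+\mathcal R(\widetilde u)-(\widehat D-D_n)\widetilde u=U_n(\beta^0)+o_\PP(n^{-1/2}).
\]
Thus $\bar\beta-\beta^0=-\widehat D^{-1}U_n^{\rm lin}(\beta^0)=O_\PP(n^{-1/2})$. The conditions on $\lambda_n$ now give $\PP[\check\cA_n=\cA]\to1$. On that event, $(\check\beta_n-\beta^0)_\cA=-\widehat D_\cA^{-1}U_n^{\rm lin}(\beta^0)_\cA$. The matrix $D_n$ is symmetric, so its eigenvalue bound passes to $D_{n,\cA}$, and the expansion follows.
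\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
By Lemma \ref{l2}, (\ref{loss}) and (\ref{hoef}), the eigenvalues of $D_n$ and $B_n$ lie in $[c,C]$. Also $U_n(\beta^0)$ is centred and $m^3\omega_n\to0$. Lemma \ref{l3} applies with $W_n=1$ and gives (i).

For (ii) it remains to prove that $n^{1/2}B_n^{-1/2}U_n(\beta^0)$ is asymptotically standard normal. At most $n^{3/4}$ groups have $n_k>n^{1/4}$. In these groups, drop the term $\Gamma$ of (\ref{hoef}). The dropped terms have total variance $O(n^{3/4})=o(n)$. What remains of $nU_n(\beta^0)$ is a sum of independent centred vectors: the $\xi_1(Z_i)$ of the large groups, and the statistics of the other groups. The latter have fourth moments at most $Cn_k^4\le Cn^{3/4}n_k$. All the fourth moments thus sum to $O(n^{7/4})=o(n^2)$, and Lyapunov's theorem applies.
\end{proof}

For the next two lemmas assume (B4). If $S(t)>0$, then
\[
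\int_{-\infty}^t\varphi^2dF=\int_{-\infty}^t\frac{f'^2}f+\frac{f(t)^2}{S(t)},\qquad \frac{f(t)^2}{S(t)}\le\int_t^\infty\frac{f'^2}f .
\]
Letting $t$ increase to the right end of the support gives the known identity
\begin{equation}\label{fish}
\int\varphi^2dF=I(f).
\end{equation}
In particular, $|J_k|\le C$. Integrating by parts, the expression in braces in (\ref{AO}) equals $\int_{-\infty}^\rho g(Sf'+f^2)\,dt=\int_{-\infty}^\rho gS\varphi\,dF$. By (\ref{pair}) and (\ref{iso}),
\begin{equation}\label{cov}
A(g)=\int gy\varphi V\,dF=\E[\xi_g\ell^\top].
\end{equation}
Therefore
\begin{equation}\label{Delta}
\Delta(g):=\E|\xi_g-\ell|^2=\int(gy-\varphi)^2\tr V\,dF=Q(g)+\tr J,
\end{equation}
where $Q(g)=\tr\Omega(g)-2\tr A(g)$. Also $(v^\top A(1)v)^2\le(v^\top\Omega(1)v)(v^\top Jv)$. By Lemma \ref{l2}, the eigenvalues of every $J_k$ lie in $[c,C]$.

The next lemma needs no regularity of the censoring laws, because they enter only through monotone functions.

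\begin{lemma}\label{l4}
As $m\to\infty$, $\min_{g\in\cG_m}\Delta_k(g)\to0$ uniformly in $n$ and $k$.
\end{lemma}

\begin{proof}
Otherwise there are $\eta>0$, integers $m_j\to\infty$ and group laws, indexed by $j$, with $\min_{\cG_{m_j}}\Delta_j\ge\eta$. Translating $\varepsilon$ and $R$ by the same constant does not change this minimum. Along a subsequence we may therefore assume that $\sqrt{f_j}\to\sqrt f$ in $H^1$, with almost everywhere convergence of the derivatives. Then $f$ is a density, and $f_j\to f$ and $S_j\to S$ uniformly.

The functions $G_j$ and $v_j(t)=\tr V_j(t)=\min_a\E_j[|X-a|^2\1_{R\ge t}]$ are nonincreasing, and $v_j\le(LG_j)^{1/2}$. By Helly's theorem we may assume that they converge pointwise to $G$ and $v$, with $v\le(LG)^{1/2}$. Hence $y=SG$ is positive almost everywhere for the measure $v\,dF$.

Put $\psi_j=\varphi_j\sqrt{f_j}=2(\sqrt{f_j})'+f_j^{3/2}/S_j$ and $\psi=\varphi\sqrt f$. Then $\psi_j\to\psi$ almost everywhere on $\{S>0\}$, and $\psi$ vanishes elsewhere. By (\ref{fish}), $\|\psi_j\|_2\to\|\psi\|_2$. Boundedness and almost everywhere convergence give weak convergence on $\{S>0\}$, so $\int\psi_j\psi\to\int\psi^2$. It follows that $\psi_j\to\psi$ in $L^2(\R)$.

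The functions $gy$, where $g$ is a trigonometric polynomial with arbitrary real frequencies, are dense in $L^2(v\,dF)$. Indeed, if $b$ is orthogonal to all of them, then the finite signed measure $byv\,dF$ has zero Fourier transform, so $b=0$. Choose such a $g$ with $\int(gy-\varphi)^2v\,dF<\eta$.

Round the frequencies of $g$ to multiples of $1/m_j$. For large $j$ this gives functions $g^{(j)}\in\cG_{m_j}$, which converge to $g$ pointwise and boundedly. Thus
\[
\Delta_j(g^{(j)})=\int\big(g^{(j)}y_j\sqrt{f_j}-\psi_j\big)^2v_j\,dt\longrightarrow\int(gy-\varphi)^2v\,dF<\eta,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{l5}
If $m\le\log r$, the minimizers of (\ref{crit}) satisfy $\max_{k:\,n_k>0}\E[\1_{\mathcal E_n}\Delta_k(g_k)]\to0$.
\end{lemma}

\begin{proof}
Condition on the pilot observations, which are independent of $\cT_k$. On $\mathcal E_n$,
\[
|\widetilde\beta-\beta^0|\le(\log r)^3r^{-1/2}\le r^{-1/3}.
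\]
Let $a,b$ be two of the $O(m^2)$ sines and cosines defining $\cG_m$. They are bounded by one and have $\|\cdot\|_*\le m^2$. Write $\widehat\xi_{a,i}$ for the inner average in (\ref{crit}) with $g=a$.

By (\ref{incr}), replacing $\widetilde\beta$ by $\beta^0$ changes $\widehat\xi_{a,i}$ by at most $Cm^2r^{-1/6}$ in $L^2$. Given $Z_i$, the resulting average has independent terms with mean $\xi_a(Z_i)$. Hence $\|\widehat\xi_{a,i}-\xi_a(Z_i)\|_{L^2}\le Cm^2r^{-1/6}$. Using the bounded fourth moments, we obtain
\[
\E\Big|\frac1r\sum_{i\in\cT_k}\widehat\xi_{a,i}^\top\widehat\xi_{b,i}-\E[\xi_a^\top\xi_b]\Big|\le Cm^2r^{-1/6}.
\]
The last assertion of Lemma \ref{l1}, with $s=r$ and $|u|\le2r^{-1/3}$, gives
\[
\E\big|r^{-1}\nabla_rU(\cT_k,a,\cdot)-A(a)\big|\le Cm^2\{\omega(2r^{-1/3})+r^{-1/3}\}\le Cm^2r^{-1/24}.
\]
The coefficients of any $g\in\cG_m$ are bounded by $m$. Summing over the $O(m^4)$ pairs $(a,b)$ yields
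\[
\E\sup_{g\in\cG_m}|\widehat Q_k(g)-Q_k(g)|\le Cm^8r^{-1/24}\to0 .
\]
By (\ref{Delta}), $\Delta_k(g_k)\le\min_{\cG_m}\Delta_k+2\sup_{\cG_m}|\widehat Q_k-Q_k|$. Lemma \ref{l4} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
The eigenvalue bounds for $\bar J_n$ follow from those for the $J_k$. Every $g\in\cG_m$ has $\|g\|_\infty\le m$ and $\|g\|_*\le m^3$. By Lemmas \ref{l2} and \ref{l5},
\[
\bar\Delta_n:=\frac1n\sum_kn_k\Delta_k(g_k)=o_\PP(1).
\]
Given $\mathcal F$, the group statistics at $\beta^0$ are independent and exactly centred. Therefore (\ref{hoef}) gives
\[
\E\Big[\Big|n^{1/2}U_n(\beta^0)-n^{-1/2}\sum_k\sum_{i\in\cV_k}\ell_k(Z_i)\Big|^2\ \Big|\ \mathcal F\Big]\le2\bar\Delta_n+\frac{Cm^2K}n .
\]
The last term tends to zero, since $m^2\le r$ and $rK=o(n)$. The $\ell_k(Z_i)$ are independent and centred, with bounded variances. By (\ref{loss}), we may thus add the omitted observations:
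\begin{equation}\label{lin}
n^{1/2}U_n(\beta^0)=\Xi_n+o_\PP(1),\qquad\Xi_n=n^{-1/2}\sum_k\sum_{i\in\cU_k}\ell_k(Z_i),\qquad\Var[\Xi_n]=\bar J_n .
\end{equation}
By (\ref{cov}), $|A_k(g_k)-J_k|\le C\Delta_k(g_k)^{1/2}$. Hence $|D_n-\bar J_n|\le C\bar\Delta_n^{1/2}+o(1)=o_\PP(1)$.

Since $m^6\omega_n\le C(\log n)^6n^{-1/24}\to0$, Lemma \ref{l3} applies with $W_n=m^3$. Together with (\ref{lin}), it gives (i), (iii) and the expansion in (ii).

For the normal limit, replace each $\ell_k$ in $\Xi_n$ by $\xi_g$, where $g$ is a non-random minimizer of $\Delta_k$ over $\cG_m$. By Lemma \ref{l4}, this changes $\Xi_n$ by $o(1)$ in $L^2$. The new summands have fourth moments at most $Cm^4=o(n)$, so Lyapunov's theorem applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Suppose that such estimators exist. Pass to a subsequence on which $K\ge\gamma n$, with $\gamma>0$. Call a group small if its size is at most $2/\gamma$. At most $\gamma n/2$ groups are not small. So at least $\gamma n/2$ are small, and they contain at least $\gamma n$ observations.

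For $|u|\le1$ and $\pi_k\in\{1/3,2/3\}$, consider the uncensored model with $\beta^0=1+u$ in which, in group $k$, $X$ is Bernoulli$(\pi_k)$ and $\varepsilon\sim\mathcal N(-\pi_ku,1)$. Equivalently,
\[
\log T_i=X_i+u(X_i-\pi_k)+\eta_i,\qquad\eta_i\sim\mathcal N(0,1).
\]
Assumptions (B1), (B2) and (B4) hold uniformly. By (\ref{fish}), $J_k=\pi_k(1-\pi_k)=2/9$.

Fix $t\in\R$ and take $u=tn^{-1/2}$. By hypothesis,
\begin{equation}\label{reg}
n^{1/2}(\widehat\beta_n-1-tn^{-1/2})\law\mathcal N(0,9/2)
\end{equation}
for every sequence of choices of $(\pi_k)$. Taking the worst choice for each $n$ shows that the convergence, in Kolmogorov distance, is uniform over these choices. So (\ref{reg}) also holds in the mixture model where the $\pi_k$ of the small groups are independent and uniform on $\{1/3,2/3\}$, and the other $\pi_k$ equal $1/3$.

In the mixture model the data consist of independent units of finitely many types: single observations of the large groups, and entire small groups. Each type is a finite Gaussian mixture given the covariates, and is differentiable in quadratic mean at $u=0$. A single observation of a large group has information $2/9$. A small group of size $N$ has score
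\[
\sum_{i=1}^N(X_i-\widehat\pi)\eta_i,\qquad\widehat\pi=\E[\pi\mid X_1,\dots,X_N].
\]
Its information is $N\E(X_1-\widehat\pi)^2=N(2/9-\kappa_N)$, where $\kappa_N=\E(\pi-\widehat\pi)^2>0$. This information is at least $N/9$, because $|X_1-\widehat\pi|\ge1/3$.

Pass to a further subsequence on which the number of units of each type, divided by $n$, converges. The mixture model is then locally asymptotically normal, with information $J^*$ satisfying
\[
\frac19\le J^*\le\frac29-\gamma\min_{N\le2/\gamma}\kappa_N<\frac29 .
\]
By (\ref{reg}), $\widehat\beta_n$ is regular in this model. The convolution theorem of \cite{H70} states that the limit law of a regular estimator is the convolution of $\mathcal N(0,1/J^*)$ with a probability measure. Hence $9/2\ge1/J^*>9/2$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
We have $3/8\le\log T\le11/8<\log4$. No observation is censored, so the Kaplan--Meier weights equal one. Let $N=n/K$. The map $\zeta\mapsto\zeta-\zeta^2/2$ is increasing on $[-1/2,1/2]$. The unpenalized estimator of group $k$ is therefore $1+\zeta_k^*-(\zeta_k^*)^2/2$, where $\zeta_k^*$ is the median of $N$ copies of $\zeta$. The beta law of this median gives $\E\zeta_k^*=0$ and $\E(\zeta_k^*)^2=1/(4(N+2))$. The unpenalized estimator thus has mean $1-1/(8(N+2))$ and variance $O(1/N)$.

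Every penalized minimizer lies between zero and the unpenalized one. The aggregate is either their average or zero. By the independence of the groups,
\[
\beta_n^{\rm av}\le1-\frac1{8(N+2)}+O_\PP(n^{-1/2}).
\]
Since $n^{1/2}/(N+2)\to\infty$, the result follows.
\end{proof}

\end{document}
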